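# A Tight Quasi-Polynomial Bound for Time-Abstract Scheduling on Non-Uniform Continuous-Time MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-bounded reachability asks for the best probability of reaching a goal before a deadline in a continuous-time Markov decision process (CTMDP). For controllers that have no clock, an efficient approximation algorithm has been known since 2005, provided that all exit rates are equal. For general CTMDPs, the known algorithm is exponential in the number of distinct rates.

We determine the cost of dropping this restriction. Let $L$ be the deadline times the largest exit rate. We translate the deadline, with error $\varepsilon$, into a reward machine with $L^{O(1)}2^{O(\log^2(1/\varepsilon))}$ states. This gives a quasi-polynomial approximation scheme for CTMDPs and turn-based continuous-time games with any number of rates. The exponent $\log^2(1/\varepsilon)$ is optimal: unconditionally for the memory of the controller, and under the Exponential Time Hypothesis for the running time. Both bounds come from treating exponential delays as discount factors.

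## 1 Introduction

A CTMDP models a controller whose actions take exponentially distributed amounts of time. Its basic verification problem is to maximize the probability of reaching a goal by a deadline $T$. *This paper determines how the cost of solving this problem grows with the accuracy, when the controller sees states and actions but not time.*

**Scheduling without a Clock.** Such controllers are called *time-abstract* schedules. Write $|\mathcal M|$ for the size of the model, $L$ for $T$ times the largest exit rate, and $\varepsilon$ for the additive error. Baier et al. (2005) gave an algorithm polynomial in $|\mathcal M|$, $L$ and $\log(1/\varepsilon)$ for *uniform* CTMDPs, in which all exit rates coincide. They also showed that uniformizing a CTMDP can change its time-abstract value, so the restriction cannot be removed in the usual way.

**The Uniformity Restriction.** Rabe and Schewe (2013) proved that optimal time-abstract schedules exist in all CTMDPs and need only finite memory. The best approximation algorithm we know of is due to Brázdil et al. (2013), and it covers games as well. It counts how often each of the $r$ distinct rates has occurred, and takes time $|\mathcal M|^{O(1)}(L+\log(1/\varepsilon))^{O(r)}$. Controllers that do see time can be optimized in time polynomial in $|\mathcal M|$, $L$ and $1/\varepsilon$ (Fearnley et al. 2016). To our knowledge, it has remained open whether the time-abstract problem has such a scheme, or even a subexponential one.

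**Reward Translation and Discount Rates.** Falah, Guha and Trivedi (2023) solve $\omega$-regular objectives on CTMDPs by translating them into rewards on a product with a finite automaton. Their analysis replaces a delay of rate $\lambda$ by the discount rate $\lambda/(\lambda+\alpha)$. Uniformization at rate $C$ then expresses all discount rates through the single factor $C/(C+\alpha)$; see also Puterman (1994, §11.5).

We apply these ideas to deadlines, which that paper does not consider. For the upper bound we take $\alpha$ imaginary and compress the product of the discount rates into a finite machine. For the lower bound we take $C/(C+\alpha)$ as a formal variable and use polynomials in it to read information out of the elapsed time.

**Sums of Independent Variables.** Daskalakis and Papadimitriou (2015) approximated sums of Bernoulli variables by matching moments. Diakonikolas, Kane and Stewart (2016) showed, by Fourier analysis and a Jacobian argument, that covers of such sums grow as $(1/\varepsilon)^{\Theta(\log(1/\varepsilon))}$. These works suggested our exponent and several of our estimates.

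Related methods optimize a path or a set that is chosen in advance (Nikolova et al. 2006; Li and Deshpande 2011; De 2018). In particular, Li and Deshpande track transforms in a dynamic program, and De separates large summands from small ones. Our schedules are adaptive, so the summary must be updated online without accumulating error. Moreover, a large cover does not by itself make a control problem hard.

**Contributions.**

1. We construct a reward machine with $L^{O(1)}2^{O(\log^2(1/\varepsilon))}$ states that replaces the deadline up to error $\varepsilon$.
2. We compute values and $\varepsilon$-optimal schedules of non-uniform CTMDPs and games in time $(|\mathcal M|L)^{O(1)}2^{O(\log^2(1/\varepsilon))}$.
3. We show that, under the Exponential Time Hypothesis (ETH), the exponent cannot be reduced to $o(\log^2(1/\varepsilon))$. In particular, ETH excludes a scheme polynomial in $|\mathcal M|$, $L$ and $1/\varepsilon$.
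4. We show unconditionally that $\varepsilon$-optimal schedules can need $2^{\Omega(\log^2(1/\varepsilon))}$ memory states.

The constructions are in the main text, and their proofs are in the appendix.

## 2 Uniform Vs. Non-Uniform Rates

A small example shows why unequal rates call for memory.

**Example 1 (Which corridor?).** A rover starts, with equal probability, in a slow corridor (exit rate 2) or a fast one (exit rate 4). Both lead to the same junction. There, a *safe* action of rate 1 reaches the goal surely. A *risky* action of rate 3 reaches it with probability $0.68$ and otherwise destroys the rover. For the deadline $T=\ln 4$, the success probabilities are as follows.

| corridor | safe | risky |
|---|---|---|
| slow | $9/16\approx0.563$ | $0.68\cdot 27/32\approx0.574$ |
| fast | $171/256\approx0.668$ | $0.68\cdot243/256\approx0.645$ |

- **Counting steps is not enough.** The junction is always reached after one step, but the best action depends on the rate of that step.
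- **Uniformization reveals too much.** Uniformizing at rate 4 adds a self-loop to the slow corridor. A schedule that sees no self-loop there knows that the delay had rate 4, and it gains by playing safe.

With many rates, the schedule must decide what to remember about the distribution of the elapsed time. We will see that $O(\log L+\log^2(1/\varepsilon))$ bits suffice.

## 3 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. For a polynomial $g$, let $g[r]$ be its coefficient of $z^r$, and let $\|g\|=\sum_r|g[r]|$.

**Continuous-Time MDPs.** A CTMDP $\mathcal M$ has finitely many states and actions and an initial state $s_0$. Each enabled pair $(s,a)$ has a rational exit rate $\lambda(s,a)>0$ and a rational successor distribution $P(s,a,\cdot)$. Taking $a$ in $s$ lasts an exponential time of rate $\lambda(s,a)$, and the successor is drawn independently. In a *game*, every state belongs either to a maximizer or to a minimizer.

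**Schedules.** A *schedule* maps each untimed history $s_0a_0\dots s_n$ to a distribution on the enabled actions. Given the untimed run, the delays are therefore independent exponentials. A schedule *has memory $Q$* if it maintains an element of $Q$, updates it from each transition taken, and bases its choice only on that element and the current state.

**Discount Rates and Uniformization.** For a sequence $x=(x_1,\dots,x_n)$ of mean delays $x_j=1/\lambda_j$, put
$$D_x=\sum_j x_jE_j,\qquad F(x)=\Pr(D_x\le1),$$
where the $E_j$ are independent exponentials of mean 1. The discount rate $\gamma_\alpha(\lambda)=\lambda/(\lambda+\alpha)$ satisfies
$$\mathbb E\,e^{-\alpha D_x}=\prod_j\gamma_\alpha(\lambda_j)=\prod_j\frac1{1+\alpha x_j}\qquad(\operatorname{Re}\alpha\ge0).\tag{1}$$

Let $C\ge\max_j\lambda_j$ and $z=C/(C+\alpha)$. Then the product in (1) equals
$$\Gamma_x(z)=\prod_j\frac{(\lambda_j/C)\,z}{1-(1-\lambda_j/C)\,z}.$$
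This is the generating function of the number of ticks of a rate-$C$ Poisson clock that the delays consume. Define $\Psi\big[\sum_n a_nz^n\big]=\sum_n a_ne^{-C}C^n/n!$. Conditioning on the number of ticks up to time 1 gives
$$F(x)=\Psi\big[\Gamma_x(z)/(1-z)\big].\tag{2}$$
Truncating this series evaluates $F(x)$ to $t$ bits in time polynomial in $C$, $t$ and the bit length of $x$.

**Two Estimates.** If $0<a\le a'$, the density of $a'E_1$ is at least $a/a'$ times that of $aE_1$. Hence their total variation distance satisfies
$$d_{\rm TV}(aE_1,a'E_1)\le1-a/a'.\tag{3}$$
Next, let $X$ and $Y$ have continuous distribution functions. The inversion formula of Gil-Pelaez (1951) gives
$$|\Pr(X\le1)-\Pr(Y\le1)|\le\frac1\pi\int_0^\infty\big|\mathbb Ee^{-\mathrm i\omega X}-\mathbb Ee^{-\mathrm i\omega Y}\big|\,\frac{d\omega}{\omega}.\tag{4}$$

## 4 Problem Statement

**Time-Bounded Reachability.** Fix a goal set $B$ with $s_0\notin B$. Rescale time so that $T=1$, and let $L\ge2$ be an integer upper bound on the exit rates. Let $\tau$ be the number of steps until $B$ is first entered, and let $x_1,x_2,\dots$ be the mean delays along the run. The probability of success is
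$$\mathbb E\big[F(x_1,\dots,x_\tau)\,;\ \tau<\infty\big].\tag{5}$$
The *value* is the supremum of (5) over schedules, or its sup-inf in a game. A schedule is *$\varepsilon$-optimal* if it guarantees the value up to $\varepsilon$.

**Product Construction.** We use reward machines (Toro Icarte et al. 2018) of a simple kind. A machine is a deterministic finite automaton that reads mean delays and has an output in $[0,1]$ at each state. Its product with $\mathcal M$ is a discrete-time model with transition probabilities $P$. The product stops when $B$ is entered and pays the current output.

The machine is *$\varepsilon$-accurate* if its output after every nonempty sequence $x$ of mean delays of $\mathcal M$ is within $\varepsilon$ of $F(x)$. By (5), the expected reward is then within $\varepsilon$ of the success probability, under all schedules.

**Problem 1 (Non-Uniform Approximation).** *Given $\mathcal M$, $B$ and $\varepsilon\in(0,1/2]$, approximate the value within $\varepsilon$ and find $\varepsilon$-optimal schedules. Can this be done in time polynomial in $|\mathcal M|$, $L$ and $1/\varepsilon$? How much memory do the schedules need?*

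Section 5 gives the upper bounds and Section 6 the lower bounds. From ETH (Impagliazzo and Paturi 2001) we use only that 3-SAT on $N$ variables has no deterministic $2^{o(N)}$-time algorithm.

## 5 A Reward Machine for the Deadline

By (1) and (4), it is enough to remember the product of the discount rates for $\alpha=\mathrm i\omega$. The machine maintains a scale $u$ such that this product is negligible when $\omega\ge1/(2u)$. For smaller $\omega$, the means below $u$ contribute through a rapidly convergent series in their power sums. Only a few means are at least $u$, and these are stored individually.

**Parameters.** Let $\varepsilon=2^{-\ell}$ with $\ell\ge1$ an integer. Put $K=L/\varepsilon$ and $k=8\ell+2$. Let $G$ be the least power of two with $G\ge KL/\varepsilon$. Let $\eta=2^{-d}$ be the largest power of two with $\eta\le\varepsilon/k$. Note that $\eta\le1/32$.

**Rounding.** Each input $x$ is first replaced by $\lceil G\min(x,1/\varepsilon)\rceil/G$. We call a sequence of between 1 and $K$ such numbers a *grid sequence*.

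For a grid number $x$ with $2^e\le x<2^{e+1}$, let $\mathrm{fl}(x)$ be $x$ rounded down to a multiple of $\eta2^e$. This is again a multiple of $1/G$, it lies in $[2^e,2^{e+1})$, and
$$(1-\eta)x\le\mathrm{fl}(x)\le x .$$
We write $\lfloor t\rfloor_*$ for $t$ rounded down to a multiple of $\eta^3$.

**The Machine.** A state consists of:

- the number $n$ of grid inputs read and their exact sum $\mu$;
- a scale $u$, which is a power of two;
- a multiset $H$ of rounded inputs;
- numbers $v,p_3,\dots,p_d$.

Initially $u=1/G$, the multiset $H$ is empty, and all other components are zero. On a grid input $x$, the machine proceeds as follows.

1. Add 1 to $n$, add $x$ to $\mu$, and insert $\mathrm{fl}(x)$ into $H$.
2. Remove every $y<u$ from $H$. For each of them, add $y^2$ to $v$ and add $\lfloor(y/u)^j\rfloor_*$ to $p_j$ for $3\le j\le d$.
3. If $|H|+v/u^2>4k$, double $u$, replace each $p_j$ by $\lfloor2^{-j}p_j\rfloor_*$, and return to step 2.

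After more than $K$ inputs the machine moves to a sink.

Rounding *down* in step 2 matters. A small input then causes a proportionally small error, so the precision of the $p_j$ need not depend on the length of the run.

**Lemma 2.** *The machine has $L^{O(1)}2^{O(\ell^2)}$ reachable states. If two grid sequences $x$ and $x'$ lead to the same state, then $|F(x)-F(x')|\le12\varepsilon$.*

**Reward Function.** The sink has output 0. For every other state reached by a nonempty input, we pick one grid sequence $x$ that leads to it. The output is $F(x)$, evaluated within $\varepsilon$ by (2). The product with $\mathcal M$ has finite horizon, so backward induction solves it. This yields our first main result.

**Theorem 3.** *For every CTMDP or game $\mathcal M$ and every $\varepsilon\in(0,1/2]$, there is an $\varepsilon$-accurate reward machine with $L^{O(1)}2^{O(\log^2(1/\varepsilon))}$ states. There are deterministic $\varepsilon$-optimal schedules whose memory obeys the same bound. The machine, the schedules and an $\varepsilon$-approximation of the value can be computed in time*
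$$(|\mathcal M|L)^{O(1)}\,2^{O(\log^2(1/\varepsilon))}.$$
*All hidden constants are absolute.*

The proofs are in Appendix A. The machine depends on the exit rates but not on $P$. It can therefore also supply rewards to a model-free learner that knows the exit rates and only samples the transitions.

## 6 Lower Bounds on Time and Memory

We now use the elapsed time as a storage device. A run *writes* data by slightly perturbing the rates of $m$ delays, after which the CTMDP forgets the data. Later, the schedule makes a claim about the data, and the deadline rewards true claims. Each delay carries $\Theta(m)$ bits, while reading them requires only accuracy $2^{-O(m)}$.

**Reading One Rate.** Fix integers $h\ge b\ge1$, and put
$$m=2h,\qquad C=2^{10}m,\qquad\rho=2^{-30m}.$$
Let $\xi\in[-\frac12,\frac12]^m$ and $0\le r\le2m$. Consider independent exponential delays of rates $j(1+\xi_j)$ for $j\in[m]$, together with $h+3+r$ further delays of rate $C$. Let $f_r(\xi)$ be the probability that their sum is at most 1. For a polynomial $g$ of degree at most $2m$, put $f_g=\sum_rg[r]f_r$.

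The next lemma provides combinations that respond, to first order, to a single rate.

**Lemma 4.** *In time polynomial in $m$, one can compute rational polynomials $g_1,\dots,g_m$ of degree at most $2m$ such that, for all $i,j\in[m]$,*
$$\|g_i\|\le\tfrac14,\qquad|f_{g_i}(0)|\le\rho^{20},\qquad\big|\partial_jf_{g_i}(0)-\rho\,\mathbf 1_{i=j}\big|\le\rho^{20}.$$

**Codewords.** View a block of $b$ bits as a number $a\in\{0,2^{-b},\dots,1-2^{-b}\}$, and encode it by the rational unit vector
$$c(a)=\Big(\frac{1-a^2}{1+a^2},\ \frac{2a}{1+a^2}\Big).$$
Let $U$ be the set of the $2^{b+1}$ vectors $\pm c(a)$. We have $\langle c(a),c(a')\rangle\ge0$ and
$$1-\langle c(a),c(a')\rangle=\frac{2(a-a')^2}{(1+a^2)(1+a'^2)}.$$
Hence distinct $c,c'\in U$ satisfy
$$\langle c,c'\rangle\le1-2^{-2b-1}\le1-2^{-2m}.\tag{6}$$
A claim will be paid its inner product with the written vector, as in the classical spherical scoring rule.

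**The Storage CTMDP.** Fix a nonempty finite set of *queries*. Each query has a nonempty set of allowed *answers*, contained in $[h]\times U$. All exit rates are $C$ unless stated otherwise.

1. *Writing.* For $i=1,\dots,h$, at a state $w_i$, the schedule chooses a block $a_i$. The transition draws $\theta^i=(\theta_{2i-1},\theta_{2i})$ uniformly from $\{c(a_i),-c(a_i)\}$. The run then passes through two single-action states, with exit rates $j(1+\rho^2\theta_j)$ for $j=2i-1,2i$, and arrives at $w_{i+1}$.
2. *Query.* From $w_{h+1}$, one transition leads to a uniformly random query.
3. *Answer.* The schedule chooses an allowed answer $(i,c)$. The transition draws $r$ uniformly from $\{0,\dots,2m\}$.
4. *Test.* The run passes through $r+1$ single-action states. The last one leads to the goal with probability $\frac12+g[r]$, where $g=c_1g_{2i-1}+c_2g_{2i}$. Otherwise it leads to a losing sink.

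The initial state is $w_1$, and the states $w_i$ record nothing about earlier choices. Since $\|g\|\le\frac12$, the probabilities in step 4 are valid. The model has $L=C$, and its size is $2^b$ times a polynomial in $m$ and the number of queries.

In the *random variant*, each $w_i$ has a single action, which draws $\theta^i$ uniformly from $U$. In both variants, an answer $(i,c)$ is *false* if $c\ne\theta^i$.

The random signs serve one purpose. Faster rates help to meet the deadline whatever the answer, and the signs cancel this effect to first order.

**Lemma 5.** *Let $\varepsilon=2^{-110m}$. There is a number $V$, computable within $\varepsilon$ in time polynomial in $m$, such that in both variants:*

1. *a schedule that never answers falsely succeeds with probability at least $V$;*
2. *a schedule that answers falsely with probability at least $2^{-8m}$ succeeds with probability at most $V-10\varepsilon$.*

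Taking clauses as queries encodes satisfiability. Taking block indices as queries forces the schedule to remember all the blocks. This yields our second main result.

**Theorem 6.** *The following hold already for CTMDPs with $L=O(\log(1/\varepsilon))$.*

1. *Under ETH, no algorithm approximates the value within $\varepsilon$ in time $(|\mathcal M|L)^{O(1)}2^{o(\log^2(1/\varepsilon))}$.*
2. *Unless $\mathrm P=\mathrm{NP}$, none does so in time polynomial in $|\mathcal M|$, $L$ and $\log(1/\varepsilon)$.*
3. *For arbitrarily small $\varepsilon$, there is a CTMDP of size $(1/\varepsilon)^{O(1)}$ in which every $\varepsilon$-optimal schedule needs $2^{\Omega(\log^2(1/\varepsilon))}$ memory states.*

The proofs are in Appendix B.

## 7 Conclusion

The uniformity restriction in time-abstract scheduling can be removed at the cost of a factor $2^{O(\log^2(1/\varepsilon))}$, however many rates the model has. A factor of this order is necessary for memory and, under ETH, for time. Thus, under ETH, optimizing a controller without a clock is harder than optimizing one that has a clock. Our results are asymptotic. We have not optimized the constants or implemented the machine.

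## References

Baier, C.; Hermanns, H.; Katoen, J.-P.; and Haverkort, B. R. 2005. Efficient computation of time-bounded reachability probabilities in uniform continuous-time Markov decision processes. *Theoretical Computer Science* 345.

Brázdil, T.; Forejt, V.; Krčál, J.; Křetínský, J.; and Kučera, A. 2013. Continuous-time stochastic games with time-bounded reachability. *Information and Computation* 224.

Daskalakis, C.; and Papadimitriou, C. 2015. Sparse covers for sums of indicators. *Probability Theory and Related Fields* 162.

De, A. 2018. Boolean function analysis meets stochastic optimization: An approximation scheme for stochastic knapsack. In *SODA*.

Diakonikolas, I.; Kane, D. M.; and Stewart, A. 2016. Optimal learning via the Fourier transform for sums of independent integer random variables. In *COLT*.

Falah, A.; Guha, S.; and Trivedi, A. 2023. Reinforcement learning for omega-regular specifications on continuous-time MDP. arXiv preprint.

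Fearnley, J.; Rabe, M. N.; Schewe, S.; and Zhang, L. 2016. Efficient approximation of optimal control for continuous-time Markov games. *Information and Computation* 247.

Gil-Pelaez, J. 1951. Note on the inversion theorem. *Biometrika* 38.

Impagliazzo, R.; and Paturi, R. 2001. On the complexity of k-SAT. *Journal of Computer and System Sciences* 62.

Li, J.; and Deshpande, A. 2011. Maximizing expected utility for stochastic combinatorial optimization problems. In *FOCS*.

Nikolova, E.; Kelner, J. A.; Brand, M.; and Mitzenmacher, M. 2006. Stochastic shortest paths via quasi-convex maximization. In *ESA*.

Puterman, M. L. 1994. *Markov Decision Processes*. Wiley.

Rabe, M. N.; and Schewe, S. 2013. Optimal time-abstract schedulers for CTMDPs and continuous-time Markov games. *Theoretical Computer Science* 467.

Toro Icarte, R.; Klassen, T. Q.; Valenzano, R.; and McIlraith, S. A. 2018. Using reward machines for high-level task specification and decomposition in reinforcement learning. In *ICML*.

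# Appendix

## A Proofs from Section 5

Let the machine have read a grid sequence $x$. Put $y_i=\mathrm{fl}(x_i)$ and
$$W(u)=\sum_i\min(1,y_i^2/u^2).$$
Since $u$ is a power of two, $x_i\ge u$ holds exactly when $y_i\ge u$. We call these entries the *head* and the others the *tail*. Define
$$P_j(x)=\sum_{x_i<u}(x_i/u)^j,$$
and define $P_j(y)$ likewise.

The scale never decreases. So after step 2, the multiset $H$ is the rounded head, $v/u^2=P_2(y)$, and $|H|+v/u^2=W(u)$. Since $W(u)\le K/(\varepsilon u)^2$, the loop terminates, and always $u\le K/\varepsilon$.

**Lemma 7.** *Put $p_2=v/u^2$. After each update:*

1. *$W(u)\le4k$, and $W(u)>k$ unless $u=1/G$;*
2. *$P_j(x)\le5k$ for all $j\ge2$;*
3. *$0\le P_j(x)-p_j\le8j\varepsilon$ for $2\le j\le d$.*

*Proof.* (1) The upper bound is the exit condition of the loop. If $u\ne1/G$, then at the last doubling we had $W(u)\ge W(u/2)/4>k$. Later inputs only increase $W(u)$.

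(2) We have $P_j(x)\le P_2(x)\le(1-\eta)^{-2}P_2(y)\le5k$.

(3) For $3\le j\le d$, let $Y_j$ be the sum of $(y/u)^j$ over the elements removed from $H$ so far, and define $Y_2$ in the same way. We claim that every operation preserves
$$0\le Y_j-p_j\le\eta Y_2+2\eta^3.$$
Removing an element with $t=y/u<1$ adds $t^2$ to $Y_2$. It adds at most $\min(\eta^3,t^3)\le\eta t^2$ to the error. Doubling $u$ divides $Y_2$ by 4. It divides the error by $2^j\ge8$ and then adds at most $\eta^3$. All roundings are downward, so the error stays nonnegative. This proves the claim.

After an update, $Y_j=P_j(y)$. Thus $0\le P_j(y)-p_j\le4k\eta+2\eta^3$, and this holds trivially for $j=2$ as well. Moreover,
$$0\le P_j(x)-P_j(y)\le\big(1-(1-\eta)^j\big)P_j(x)\le5kj\eta.$$
The two bounds sum to at most $8kj\eta\le8j\varepsilon$. ∎

### Proof of Lemma 2

*Number of states.* The components $n,\mu,u,v$ are multiples of $1/G^2$ and are at most $K/\varepsilon^2$. Together they take $(L/\varepsilon)^{O(1)}$ values.

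Each $p_j$ is a multiple of $\eta^3$ in $[0,4k]$, and $d=O(\ell)$. Together the $p_j$ take $2^{O(\ell^2)}$ values.

The multiset $H$ has at most $4k$ elements, each with $O((\ell+\log L)/\eta)$ possible values. The logarithm of the number of such multisets is $O(\ell^2+\ell\log\log L)$. This is $O(\ell^2+\log L)$, because $2\ell\log\log L\le\ell^2+(\log\log L)^2$.

*Matching the heads.* Let $x$ and $x'$ lead to the same state. Their heads can be matched in at most $4k$ pairs $(a,a')$ with $\mathrm{fl}(a)=\mathrm{fl}(a')$. Each pair has $|a-a'|\le\eta\min(a,a')$. Let $x''$ consist of the head of $x$ and the tail of $x'$. By (3),
$$|F(x'')-F(x')|\le4k\eta\le4\varepsilon.\tag{7}$$
If $u=1/G$, the tails are empty and we are done. Assume from now on that $u>1/G$.

*Matching the means.* Put $\Delta=\sum_ix_i-\sum_ix''_i$. Since $x$ and $x'$ have the same sum $\mu$, the number $\Delta$ is the sum of $a'-a$ over the matched pairs.

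If the head is empty, then $\Delta=0$. Otherwise $|\Delta|\le4\varepsilon a_{\max}$, where $a_{\max}$ is the largest head entry of $x$. The density of $D_{x''}$ is at most $1/a_{\max}$, because one of its independent summands has this density bound. In both cases,
$$|\Pr(D_{x''}+\Delta\le1)-F(x'')|\le4\varepsilon.\tag{8}$$

*Comparing the discount products.* Let $\varphi(\omega)=\mathbb Ee^{-\mathrm i\omega D_x}$ and $\psi(\omega)=\mathbb Ee^{-\mathrm i\omega(D_{x''}+\Delta)}$, and put $t=\omega u$.

First let $0<t\le1/2$. Take logarithms factor by factor in (1), and expand the tail factors in power series. The head factors cancel, and the linear terms cancel by the choice of $\Delta$. Therefore
$$\ln\varphi-\ln\psi=\sum_{j\ge2}\frac{(-\mathrm it)^j}{j}\big(P_j(x)-P_j(x')\big).$$
By Lemma 7, the modulus of this sum is at most
$$8\varepsilon\sum_{j=2}^dt^j+5k\sum_{j>d}t^j\le8\varepsilon t+10k\eta t\le18\varepsilon t.$$
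Both logarithms have nonpositive real part, and the exponential is 1-Lipschitz on that half-plane. So $|\varphi-\psi|\le18\varepsilon t$.

Now let $t\ge1/2$. Bernoulli's inequality gives $1+t^2q\ge(1+t^2)^{\min(1,q)}$ for $q\ge0$. The sum of $\min(1,x_i^2/u^2)$ is at least $|H|+v/u^2>k$, and the same holds for $x''$. Hence
$$|\varphi|,\ |\psi|\le(1+t^2)^{-k/2}\le\frac{(4/5)^{4\ell}}{1+t^2}\le\frac{\varepsilon}{1+t^2}.$$

Since $\int_{1/2}^\infty\frac{dt}{t(1+t^2)}=\frac12\ln5<1$, inequality (4) gives
$$|F(x)-\Pr(D_{x''}+\Delta\le1)|\le(9\varepsilon+2\varepsilon)/\pi\le4\varepsilon.\tag{9}$$
Adding (7), (8) and (9) completes the proof. ∎

### Proof of Theorem 3

*Accuracy.* We show that the machine with parameter $\varepsilon=2^{-\ell}$ is $14\varepsilon$-accurate. Let $x$ be a sequence of $n\ge1$ mean delays of $\mathcal M$. Each entry is at least $1/L$.

If $n>K$, Markov's inequality gives $F(x)\le\Pr(\mathrm{Poisson}(L)\ge n)\le L/K=\varepsilon$. So the output 0 is accurate.

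Let $n\le K$, and let $\bar x$ be the corresponding grid sequence. If some $x_i\ge1/\varepsilon$, then both $F(x)$ and $F(\bar x)$ lie in $[0,\varepsilon]$. Otherwise $0\le\bar x_i-x_i\le1/G$ for all $i$, and (3) gives $|F(x)-F(\bar x)|\le KL/G\le\varepsilon$. Passing to the representative of the machine state costs $12\varepsilon$ by Lemma 2. Evaluating $F$ costs another $\varepsilon$.

*Running time.* Breadth-first search finds all reachable states, with one representative sequence for each. An update or an evaluation of (2) takes time polynomial in $|\mathcal M|$ and $L/\varepsilon$.

No reward is paid in the product after $K$ steps. Backward induction therefore computes its value $v^*$ and deterministic positional optimal strategies. Take a common denominator for $P$ and dyadic outputs. Then all numbers that occur have bit length polynomial in $|\mathcal M|$ and $K$.

*Optimality.* The machine is deterministic, so histories of the product correspond to untimed histories of $\mathcal M$. The positional strategies become schedules whose memory is the machine. By (5), the maximizer's schedule guarantees at least $v^*-14\varepsilon$, and the minimizer's concedes at most $v^*+14\varepsilon$.

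Thus $v^*$ is within $14\varepsilon$ of the value, and both schedules are $28\varepsilon$-optimal. Increasing $\ell$ by a constant gives the theorem. ∎

## B Proofs from Section 6

### Proof of Lemma 4

*Expressing the derivatives.* Put $q_j=1-j/C$ for $0\le j\le m$, so that $q_0=1$. Put $\pi_j=j(1+\xi_j)/C$ for $j\in[m]$. By (2),
$$f_g(\xi)=\Psi\Big[\frac{g(z)\Phi_\xi(z)}{1-z}\Big],\qquad\Phi_\xi(z)=z^{h+3}\prod_{j=1}^m\frac{\pi_jz}{1-z+\pi_jz}.$$
At $\xi=0$ we have $\partial_j\Phi_\xi=\Phi_0\cdot(1-z)/(1-q_jz)$.

We may differentiate under $\Psi$. Indeed, Cauchy's estimate on $|z|=1/2$ bounds the $n$-th coefficient and its $\xi$-derivatives by $O(2^n)$, uniformly in $\xi$. So if we define
$$\Lambda_j(g)=\Psi\Big[\frac{g\,\Phi_0}{1-q_jz}\Big]\qquad(0\le j\le m),$$
then $f_g(0)=\Lambda_0(g)$ and $\partial_jf_g(0)=\Lambda_j(g)$ for $j\in[m]$.

*Cancelling all poles but one.* For $i\in[m]$, let
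$$A_i(z)=\prod_{j=1}^m(1-q_jz)\prod_{0\le j\le m,\ j\ne i}(1-q_jz).$$
This polynomial has degree $2m$, and $\|A_i\|\le4^m$. The product
$$N_i(z)=A_i\Phi_0=\frac{m!}{C^m}\,z^{h+3+m}\prod_{0\le j\le m,\ j\ne i}(1-q_jz)$$
is a polynomial of degree $h+3+2m\le4m$, with $\|N_i\|\le2^m$. Direct evaluation gives
$$|N_i(1/q_i)|=q_i^{-(h+3+2m)}\,\frac{m!\;i!\,(m-i)!}{C^{2m}}.$$
Since $q_i\ge3/4$, this is at most $(4/3)^{4m}2^{-20m}\le1$.

Put $\kappa_i=N_i(1/q_i)e^{-i}$. Using $i!\,(m-i)!\ge m!/2^m$ and $m!\ge(m/e)^m$, we obtain
$$1\ge|\kappa_i|\ge(2e^3\,2^{20})^{-m}\ge2^{-26m}.\tag{10}$$

*Estimating $\Lambda_j(A_i)$.* Let $Z$ be Poisson with mean $C$. Then
$$\beta:=\Pr(Z<4m)\le2^{4m}\,\mathbb E\,2^{-Z}=2^{4m}e^{-512m}.$$

For $j\ne i$, the quotient $N_i/(1-q_jz)$ is a polynomial of degree below $4m$, with coefficients of modulus at most $2^m$. Thus $|\Lambda_j(A_i)|\le2^m\beta$.

For $j=i$, all coefficients of the series $N_i/(1-q_iz)$ have modulus at most $2^m$. For $n\ge4m$, its $n$-th coefficient is exactly $N_i(1/q_i)q_i^n$. Since $\Psi[\sum_nq_i^nz^n]=e^{-i}$, it follows that $|\Lambda_i(A_i)-\kappa_i|\le(2^m+1)\beta$.

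In both cases,
$$|\Lambda_j(A_i)-\kappa_i\mathbf 1_{i=j}|\le2^{-700m}\qquad(0\le j\le m).\tag{11}$$

*Normalizing.* The number $\kappa_i$ is an explicit rational multiple of $e^{-i}$. In time polynomial in $m$, we can therefore compute a rational $t_i$ within $2^{-700m}$ of $\rho/\kappa_i$. Put $g_i=t_iA_i$.

By (10), $|t_i|\le2\cdot2^{-4m}$, and so $\|g_i\|\le2\cdot4^{-m}\le1/4$. By (10) and (11),
$$|\Lambda_j(g_i)-\rho\mathbf 1_{i=j}|\le2\cdot2^{-700m}\le\rho^{20}\qquad(0\le j\le m).\qquad∎$$

### Proof of Lemma 5

*Second derivatives.* Let $p(t)=\lambda e^{-\lambda t}$ with $\lambda=j(1+\xi_j)$. Then
$$\partial_jp=p\,\frac{1-\lambda t}{1+\xi_j},\qquad\partial_j^2p=p\,\frac{\lambda^2t^2-2\lambda t}{(1+\xi_j)^2}.$$
For $|\xi_j|\le1/2$, these have $L^1$-norms at most 2 and 16, respectively. Each $f_r$ is the integral of a product of exponential densities over a fixed region. Hence all second partial derivatives of $f_r$ have modulus at most 16.

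*Linearizing the success probability.* Condition on the untimed history up to the choice of the answer $(i,c)$. The success probability is then $f_R(\rho^2\theta)$, where
$$R=\frac{\bar g+g}{2m+1},\qquad\bar g=\frac12\sum_{r=0}^{2m}z^r,\qquad g=c_1g_{2i-1}+c_2g_{2i}.$$
Indeed, the steps of rate $C$ are the $h$ writing steps, the query, the answer and the $r+1$ test steps.

Since $\|R\|\le1$, the first-order Taylor expansion of $f_R$ at 0 has remainder at most $8m^2\rho^4$. By Lemma 4,
$$\big|f_g(0)+\rho^2\,\nabla f_g(0)\cdot\theta-\rho^3\langle c,\theta^i\rangle\big|\le2\rho^{20}(1+m\rho^2)\le4\rho^{20}.$$
The polynomial $\bar g$ contributes $f_{\bar g}(0)+\rho^2\,\nabla f_{\bar g}(0)\cdot\theta$ to the expansion. The gradient here is a fixed vector. In both variants, each $\theta^i$ is symmetric given the past, so $\mathbb E\,\theta=0$ under every schedule.

Put $V_0=f_{\bar g}(0)/(2m+1)$ and $\nu=\rho^3/(2m+1)$. Taking expectations, every schedule satisfies
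$$\big|\Pr(\text{success})-V_0-\nu\,\mathbb E\langle c,\theta^i\rangle\big|\le9m^2\rho^4\le2^{-20m}\nu.\tag{12}$$

*The gap.* Let $V=V_0+\nu-2^{-20m}\nu$. By (2), it can be computed to the required accuracy in time polynomial in $m$.

A true answer has $\langle c,\theta^i\rangle=1$, so (12) gives the first claim.

Suppose that false answers have probability at least $2^{-8m}$. Then (6) gives $\mathbb E\langle c,\theta^i\rangle\le1-2^{-10m}$. By (12) and $\nu\ge2^{-92m}$,
$$\Pr(\text{success})\le V-\nu\,(2^{-10m}-2\cdot2^{-20m})\le V-2^{-103m}\le V-10\varepsilon.\qquad∎$$

### Proof of Theorem 6

Throughout, $\varepsilon=2^{-110m}$ and $L=2^{10}m=O(\log(1/\varepsilon))$.

*The reduction.* Take a 3-CNF formula on $N\le hb$ variables, with no empty or repeated clauses. Add unused variables if necessary, and split the variables into $h$ blocks of $b$. The queries are the clauses, of which there are at most $(2hb)^3\le2^{8m}$. The answers allowed for a clause are the pairs $(i,\pm c(a))$ such that assigning $a$ to block $i$ makes one of its literals true.

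If the formula is satisfiable, a schedule can write a satisfying assignment and always answer truly. The value is then at least $V$.

If the formula is unsatisfiable, every written assignment violates some clause. The query is drawn independently after the writing phase, so it is a violated clause with probability at least $2^{-8m}$. Since $\theta^i$ determines $a_i$, every allowed answer to a violated clause is false. The value is then at most $V-10\varepsilon$.

Hence $\varepsilon$-approximations of the value and of $V$ decide satisfiability.

*Part 1.* Choose $h=b=\lceil\sqrt N\rceil$. The model is built in time $2^{O(\sqrt N)}$, and $\log^2(1/\varepsilon)=O(N)$. An algorithm with the stated running time would decide 3-SAT in time $2^{o(N)}$.

*Part 2.* Choose $b=1$ and $h=N$. Then $|\mathcal M|$, $L$ and $\log(1/\varepsilon)$ are all polynomial in $N$, and so is the time to build the model.

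*Part 3.* Take the random variant with $b=h$. The queries are the indices $i\in[h]$, and the answers allowed for $i$ are all pairs $(i,c)$ with $c\in U$. The model has size $2^{O(h)}=(1/\varepsilon)^{O(1)}$.

A schedule with full memory never answers falsely. By Lemma 5, every $\varepsilon$-optimal schedule therefore answers falsely with probability below $2^{-8m}$.

Let such a schedule have memory $Q$. From its memory state on arrival at $w_{h+1}$, simulate its answer to each of the $h$ queries. By the union bound, this recovers all of $(\theta^1,\dots,\theta^h)$ with probability at least $1-h2^{-8m}\ge1/2$.

This tuple is uniform on $U^h$. So a guess based only on an element of $Q$ is correct with probability at most
$$|U|^{-h}\sum_{q\in Q}\sum_{\theta\in U^h}\Pr(\text{guess}=\theta\mid q)=|Q|\,|U|^{-h}.$$
Hence $|Q|\ge|U|^h/2\ge2^{h^2}$. Since $h=\log(1/\varepsilon)/220$, this proves the claim. ∎
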